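\documentclass[orivec,a4paper,10pt]{llncs}
\usepackage{cite}
\usepackage{mathtools}
\usepackage{xspace}
\usepackage{amssymb}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newcommand{\buchi}{B\"uchi\xspace}
\newcommand{\finwords}{\Sigma^{*}}
\newcommand{\poswords}{\Sigma^{+}}
\newcommand{\infwords}{\Sigma^{\omega}}
\newcommand{\lang}[1]{\mathcal{L}(#1)}
\newcommand{\finlang}[1]{\mathcal{L}_{*}(#1)}
\newcommand{\upword}[1]{\mathrm{UP}(#1)}
\newcommand{\setcond}[2]{\{\, #1 \mid #2 \,\}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\own}{\mathrm{own}}
\newcommand{\head}{\mathrm{head}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\walk}{\mathrm{Walk}}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
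\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W[1]}}

\begin{document}

\title{Lower Bounds for Containment of\\ Unambiguous \buchi Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle
\thispagestyle{plain}

\begin{abstract}
We study language containment for unambiguous \buchi automata (UBWs), which have at most one accepting run on each word.
Containment takes polynomial time for deterministic \buchi automata and for unambiguous automata on finite words, and it has been open whether the same holds for UBWs.
We show that it does \emph{not}, unless $\FPT = \Wone$.
Already universality of $n$-state UBWs over two letters is hard for nondeterministic space $\log^{2} n / \log\log n$, and under the Exponential Time Hypothesis it cannot be decided in time $n^{o(\log n / \log\log n)}$.
Unconditionally, there are nonuniversal UBWs for which every rejected ultimately periodic word has a period of length $n^{\Omega(\log n / \log\log n)}$.
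The same complexity lower bounds hold for deciding whether pairwise disjoint saturated families of deterministic finite automata (FDFWs) cover all ultimately periodic words.
That problem is solvable in polynomial time when the FDFWs share their leading automaton.
\end{abstract}

\section{Introduction}\label{sec:intro}

In automata-based verification~\cite{VW86}, a system is correct if its language is contained in the language of its specification.
For nondeterministic \buchi automata (NBWs) this containment problem is PSPACE-complete~\cite{SVW87}.
A standard way to solve it is to search for a counterexample $uv^{\omega}$ among the classes of a congruence relation~\cite{Buc62,SVW87}, while pruning classes by subsumption and simulation~\cite{ACC10}.
Li \emph{et al.}~\cite{LTTVZ21} replace the classical congruence with a \emph{leading} right congruence for the prefix $u$ and, for each of its classes, a \emph{progress} right congruence for the period $v$.
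For an $n$-state NBW they obtain $2^{\bigO(n \log n)}$ classes.
For a deterministic automaton they obtain $\bigO(n^{2})$ classes, although the classical congruence can have factorially many.
Their congruences form a saturated family of deterministic finite automata (FDFW), and containment of two such families takes polynomial time~\cite{ABF18}.

It is natural to ask how much nondeterminism can be allowed before polynomial time is lost.
The first class to consider is that of \emph{unambiguous} automata, in which each word has at most one accepting run.
On finite words, Stearns and Hunt~\cite{SH85} decide their containment in polynomial time.
Unambiguous \buchi automata (UBWs) recognize all $\omega$-regular languages~\cite{Arn83}, arise from standard translations of LTL, and admit polynomial-time model checking of Markov chains~\cite{BKK16}.
Bousquet and L\"oding~\cite{BL10} studied containment of UBWs in 2010 and gave a polynomial algorithm under a stronger notion of unambiguity.
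Isaak and L\"oding~\cite{IL12} did so for simpler acceptance conditions.
For UBWs themselves the question remained open (see, e.g.,~\cite{LP18}).
To the best of our knowledge, no superpolynomial lower bound was known, even a conditional one.

The congruences of~\cite{LTTVZ21} suggest a test case: a union of deterministic automata with pairwise disjoint languages.
Each member has small progress automata.
If these could be put side by side, they would form an unambiguous automaton on finite words, to which~\cite{SH85} applies.
However, a progress automaton is only correct on periods that loop in its own leading congruence, and these congruences differ from member to member.
In this work we show that this obstacle is a source of computational hardness.

\emph{Contribution.}
First, we show that a UBW with $2^{\bigO(\sqrt{s \log s})}$ states can check whether a stream of $s$-bit strings violates an equality test infinitely often (Lemma~\ref{lem:partition} and Theorem~\ref{thm:construction}).
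On finite words, checking a single inequality unambiguously needs $2^{s}$ states.
Second, we deduce that universality of UBWs over two letters is hard for nondeterministic space $\log^{2} n / \log\log n$ (Theorem~\ref{thm:hardness}).
Universality, containment and equivalence of UBWs are therefore not in NL.
They are \emph{not in polynomial time} unless $\FPT = \Wone$, and they have no $n^{o(\log n / \log\log n)}$ algorithm under the Exponential Time Hypothesis (Theorem~\ref{thm:main}).
Third, we prove without any assumption that the shortest period of a counterexample can have length $n^{\Omega(\log n / \log\log n)}$ (Theorem~\ref{thm:period}).
Finally, we show that the complexity lower bounds already hold in the test case above, and that they disappear when the leading congruence is shared (Theorem~\ref{thm:fdfw}).

The main text explains the ideas, and complete proofs are in Appendix~\ref{app:proofs}.

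\section{Preliminaries}\label{sec:preliminaries}

The alphabet is $\Sigma = \{0,1\}$ throughout.
We write $[k]$ for $\{1, \dots, k\}$, and logarithms have base~$2$.

\paragraph{NBWs and UBWs.}
An automaton $\A = (Q, I, \delta, F)$ has a finite set $Q$ of states, initial states $I \subseteq Q$, transitions $\delta \colon Q \times \Sigma \to 2^{Q}$ and accepting states $F \subseteq Q$.
Runs start in $I$.
On a finite word a run is accepting if it ends in $F$, and $\finlang{\A}$ is the set of finite words with an accepting run.
On an infinite word a run is accepting if it visits $F$ infinitely often.
In this case we call $\A$ an NBW and denote its language by $\lang{\A}$.
An automaton is \emph{unambiguous} if no word has two accepting runs, and a UBW is an unambiguous NBW.
An NBW is \emph{limit-deterministic} if each state reachable from $F$ has at most one successor per letter.
It is \emph{universal} if $\lang{\A} = \infwords$.

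\paragraph{Deterministic Automata.}
A DFW is an automaton on finite words with one initial state and exactly one successor for each state and letter.
We write $\M(u)$ for the state that a DFW $\M$ reaches on $u$.
The relations of the form $\M(u) = \M(u')$ are exactly the right congruences of finite index.
A \emph{DRW} is a deterministic Rabin automaton $\D = (Q, q_{0}, \delta, B, F)$ with a \emph{single} pair, where $\delta \colon Q \times \Sigma \to Q$.
It accepts an infinite word if its run visits the \emph{bad} states $B$ finitely often and the \emph{good} states $F$ infinitely often.

\paragraph{UP-words and FDFWs.}
A pair $(u,v) \in \finwords \times \poswords$ is a \emph{decomposition} of the ultimately periodic word (UP-word) $uv^{\omega}$, with \emph{period} $v$.
The set of UP-words in $L$ is $\upword{L}$.
An NBW is universal iff it accepts all UP-words~\cite{Buc62}.

An FDFW $\F = (\M, \{\N_{q}\})$ consists of a leading DFW $\M$ and one progress DFW $\N_{q}$ per state $q$ of $\M$~\cite{ABF18}.
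Its size is the total number of their states.
A decomposition $(u,v)$ is \emph{normalized} if $\M(uv) = \M(u)$, and \emph{captured} if $v \in \finlang{\N_{\M(u)}}$.
Every UP-word has a normalized decomposition, since the sequence $\M(u), \M(uv), \M(uv^{2}), \dots$ repeats a state.
The set $\upword{\F}$ consists of the UP-words that have a captured normalized decomposition.
We call $\F$ \emph{saturated} if it captures all normalized decompositions of the words in $\upword{\F}$.
It is \emph{fully saturated} if the captured pairs are exactly the decompositions of these words~\cite{BLLS25}.

\paragraph{Complexity.}
Automata are given by explicit lists of states and transitions.
The Exponential Time Hypothesis (ETH)~\cite{IP01} states that, for some $\varepsilon > 0$, 3-SAT with $\nu$ variables cannot be solved in time $\bigO(2^{\varepsilon \nu})$.
The weaker assumption $\FPT \neq \Wone$ says that, for no computable $f$, the existence of a $k$-clique in a $\nu$-vertex graph can be decided in time $f(k)\,\nu^{\bigO(1)}$~\cite{DF95}.
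We use two known results.

\begin{theorem}[\cite{SH85}]\label{thm:ufa}
Equivalence of unambiguous automata on finite words is decidable in polynomial time.
\end{theorem}

\begin{theorem}[\cite{Imm88,Sze88}]\label{thm:space}
Let $S(\ell) \geq \log \ell$ be space constructible.
Then $\NSPACE(S)$ is closed under complement, and it is not contained in $\NSPACE(S')$ for any $S' \in o(S)$.
\end{theorem}

\section{Unambiguous Certificates for Infinite Words}\label{sec:certificates}

Fix $s \geq 2$.
A \emph{block} is a word of length $2s$.
It encodes the pair $(x,y)$ of $s$-bit strings found at its odd and even positions, respectively.
Every $w \in \infwords$ is thus a sequence of blocks $(x_{1}, y_{1}), (x_{2}, y_{2}), \dots$, and we put $y_{0} = 0^{s}$.
We say that $w$ has a \emph{jump} at $k \geq 1$ if $y_{k-1} \neq x_{k}$.

In this section we split the words with infinitely many jumps into few disjoint classes, each of which can be checked with little memory.
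We summarize a word by a Boolean matrix in Sect.~\ref{ssec:fingerprints} and partition the matrices in Sect.~\ref{ssec:pivot}.

\subsection{Fingerprints}\label{ssec:fingerprints}

We use the polynomial fingerprints known from randomized equality tests~\cite{KN97}.
Let $t \geq 2$ be the least integer with $t^{2} \lceil 2 \log t \rceil \geq s$.
Let $b = \lceil 2 \log t \rceil$, and let $p$ be the least prime with $p \geq 2^{b}$.
The minimality of $t$ gives $t^{2} \log t \in \bigO(s)$ and $t \leq s$.
Together with Bertrand's postulate, this yields
\begin{equation}\label{eq:parameters}
 t^{2} \leq 2^{b} \leq p < 4t^{2}, \qquad s \leq t^{2} b, \qquad t \log t \in \bigO(\sqrt{s \log s}).
\end{equation}
We pad a string $z \in \{0,1\}^{s}$ with zeros to length $t^{2}b$ and cut it into $t$ \emph{segments} of $t$ digits, each digit having $b$ bits.
Let $z_{j,0}, \dots, z_{j,t-1} \in \{0, \dots, 2^{b}-1\}$ be the digits of the $j$-th segment.
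A \emph{cell} is a pair $(r,j)$ of a \emph{row} $r \in [t^{2}]$ and a \emph{column} $j \in [t]$.
The \emph{fingerprint} of $z$ at this cell is
\[
  z(r,j) \;=\; \sum_{e=0}^{t-1} z_{j,e}\, r^{e} \bmod p .
\]

\begin{definition}[Limit Matrix]\label{def:matrix}
Given $w \in \infwords$, a cell $(r,j)$ \emph{fails at} $k$ if $y_{k-1}(r,j) \neq x_{k}(r,j)$.
The \emph{limit matrix} $M_{w} \in \{0,1\}^{[t^{2}] \times [t]}$ has a $1$ exactly in the cells that fail at infinitely many $k$.
\end{definition}

We call a matrix in $\{0,1\}^{[t^{2}] \times [t]}$ \emph{admissible} if every column that contains a $1$ contains at most $t-1$ zeros.

\begin{restatable}{lemma}{lemMatrix}\label{lem:matrix}
For every $w \in \infwords$, the matrix $M_{w}$ is admissible.
It is nonzero iff $w$ has infinitely many jumps.
\end{restatable}

The reason is that two different segments define two different polynomials of degree less than $t$, and these agree on at most $t-1$ rows.

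\subsection{Certificates Based on the First Pivot}\label{ssec:pivot}

For an automaton, zeros and ones of $M_{w}$ have very different costs.
To confirm a zero, it has to watch the cell at all times from some point on, so the memory needed for several zeros adds up.
To confirm a one, it only has to see the cell fail again and again.
Many ones can therefore take turns in the same memory.
The next definition reflects this difference.

\begin{definition}[Certificate]\label{def:certificate}
A \emph{certificate} $\gamma = (Z; C_{1}, \dots, C_{d})$ consists of sets of cells with $|Z| \leq 4t$, with $1 \leq d \leq 2t^{2}$, and with $|C_{c}| \leq t$ for all $c \in [d]$.
A matrix \emph{satisfies} $\gamma$ if it is $0$ on all of $Z$ and has a $1$ in each $C_{c}$.
\end{definition}

We want each nonzero admissible matrix to satisfy exactly one certificate from a fixed list.
An obvious attempt is to name the last nonzero column.
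But proving that a column is zero takes $t$ zeros, so this needs about $t^{2}$ zeros in total and saves nothing.
Instead, we test the later columns in a single row.

\begin{definition}[Pivot]\label{def:pivot}
Row $r$ is \emph{owned} by the column $\own(r) = \lceil r/t \rceil$, so each column owns $t$ consecutive rows.
Let
\[
 \head(r) = (r, \own(r)), \qquad \tail(r) = \setcond{(r,j)}{\own(r) < j \leq t}.
\]
Row $r$ is a \emph{pivot} of a matrix if the matrix is $1$ on $\head(r)$ and $0$ on $\tail(r)$.
\end{definition}

In a nonzero admissible matrix, the last nonzero column owns a pivot.
Other columns may own pivots too, and we select the \emph{first} pivot $r^{*}$.
The point is that this choice is cheap to verify.
Column $i = \own(r^{*})$ contains a $1$, so it has at most $t-1$ zeros.
It also meets the tail of every row owned by an earlier column.
Hence the ones in column $i$ rule out all but at most $t-1$ of these rows.
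Each remaining row is ruled out by a zero in its head, or else by a one in its tail.

\begin{definition}[Certificates $\gamma(r^{*}, D, H)$]\label{def:triples}
A \emph{triple} $(r^{*}, D, H)$ consists of
\begin{itemize}
\item a row $r^{*}$, for which we write $i = \own(r^{*})$;
\item a set $D \subseteq \setcond{r}{\own(r) < i}$ with $|D| \leq t-1$; and
\item a subset $H$ of $R = D \cup \setcond{r}{\own(r) = i,\ r < r^{*}}$.
\end{itemize}
Its certificate $\gamma(r^{*}, D, H)$ has
\[
  Z \;=\; \tail(r^{*}) \;\cup\; \setcond{(r,i)}{r \in D} \;\cup\; \setcond{\head(r)}{r \in H},
\]
and its sets $C_{1}, \dots, C_{d}$ are
\begin{enumerate}
\item the singleton $\{\head(r^{*})\}$;
\item the singleton $\{(r,i)\}$ for each $r \notin D$ with $\own(r) < i$; and
\item the two sets $\{\head(r)\}$ and $\tail(r)$ for each $r \in R \setminus H$.
\end{enumerate}
\end{definition}

A set $\tail(r)$ in Item~(3) may be empty, in which case no matrix satisfies the certificate.

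\begin{example}\label{ex:pivot}
Let $t = 3$ and consider the following admissible matrix, shown transposed and with the heads in boldface.
\[
\begin{array}{c|ccc|ccc|ccc}
 r & \;1\; & \;2\; & \;3\; & \;4\; & \;5\; & \;6\; & \;7\; & \;8\; & \;9\; \\ \hline
 j=1\; & \mathbf{0} & \mathbf{1} & \mathbf{1} & 1 & 1 & 1 & 1 & 1 & 1 \\
 j=2\; & 0 & 1 & 1 & \mathbf{0} & \mathbf{1} & \mathbf{1} & 1 & 1 & 1 \\
 j=3\; & 1 & 1 & 1 & 1 & 1 & 0 & \mathbf{1} & \mathbf{1} & \mathbf{1}
\end{array}
\]
The pivots are the rows $6$, $7$, $8$ and $9$, so $r^{*} = 6$ and $i = 2$.
The matrix satisfies the certificate with $D = \{1\}$, $R = \{1,4,5\}$ and $H = \{1,4\}$.
Its zeros are $Z = \{(6,3), (1,2), (1,1), (4,2)\}$.
Rows $2$ and $3$ are ruled out by column $2$, and row $5$ by its tail.
\end{example}

\begin{restatable}[Partition Lemma]{lemma}{lemPartition}\label{lem:partition}
\begin{enumerate}
\item There are at most $(2t)^{2t}$ triples, and each $\gamma(r^{*}, D, H)$ obeys the size bounds of Definition~\ref{def:certificate}.
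\item The zero matrix satisfies $\gamma(r^{*}, D, H)$ for no triple.
\item Every nonzero admissible matrix satisfies $\gamma(r^{*}, D, H)$ for exactly one triple.
\end{enumerate}
\end{restatable}

Uniqueness holds because a satisfied certificate can be read off the matrix.
The row $r^{*}$ is the first pivot, $D$ lists the zeros of column $i$ in the rows of earlier owners, and $H$ lists the zero heads in $R$.

\begin{remark}\label{rmk:pointers}
Our certificates inspect one column closely and the rest of the matrix sparsely.
This shape is inspired by the pointer functions of G\"o\"os, Pitassi and Watson~\cite{GPW18} and by the unambiguous DNFs of G\"o\"os~\cite{Goo15} and Balodis \emph{et al.}~\cite{BBG21}.
Such DNFs also give lower bounds for complementing unambiguous automata on finite words~\cite{GKY22}.
In those works every inspected position counts towards the cost, and the function is designed to fit the certificates.
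Here the function is fixed, since all nonzero admissible matrices must be covered.
In exchange, ones are almost free.
\end{remark}

\section{Small UBWs for Large Graphs}\label{sec:construction}

We now turn certificates into automata.
Let $G$ be a directed graph with vertex set $\{0,1\}^{s}$, possibly with self-loops.
A DFW $\G$ \emph{presents} $G$ if it accepts the block encoding $(x,y)$ exactly when $(x,y)$ is an edge.
Its behavior on words of other lengths is irrelevant.

\begin{definition}\label{def:walk}
The language $\walk(G)$ consists of the words $w \in \infwords$ that have finitely many jumps and finitely many blocks $(x_{k}, y_{k})$ that are not edges of $G$.
\end{definition}

A word in $\walk(G)$ eventually spells out an infinite walk in $G$, and every infinite walk gives such a word.
Therefore $\walk(G) = \emptyset$ iff $G$ is acyclic.
For the rest of this section, let $\G$ be a DFW with $m$ states that presents $G$.

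\begin{restatable}{lemma}{lemDRW}\label{lem:drw}
For each certificate $\gamma$ there is a DRW $\D_{\gamma}$ with $m \cdot t^{\bigO(t)}$ states that accepts a word $w$ iff $M_{w}$ satisfies $\gamma$ and only finitely many blocks of $w$ are not edges of $G$.
\end{restatable}

The DRW always watches the cells of $Z$.
It enters a bad state when one of them fails or when a block is not an edge.
It also watches one set $C_{c}$ at a time and moves on to the next when a cell of $C_{c}$ fails, as in Choueka's construction~\cite{Cho74}.
It enters a good state whenever it has gone through all these sets.
At any moment it stores only $\bigO(t)$ numbers modulo $p$.

A UBW simulates a DRW by guessing its last visit to a bad state.
There is only one correct guess, which gives the following standard lemma.

\begin{restatable}{lemma}{lemUBW}\label{lem:ubw}
Given DRWs with pairwise disjoint languages and $n$ states in total, one can construct in logarithmic space a limit-deterministic UBW with at most $2n$ states for the union of their languages.
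\end{restatable}

Combining these lemmas with the Partition Lemma, we obtain our main construction.

\begin{restatable}{theorem}{thmConstruction}\label{thm:construction}
Let $s \geq 2$, and let a DFW with $m$ states present a graph $G$ on $\{0,1\}^{s}$.
Then $\infwords \setminus \walk(G)$ is
\begin{enumerate}
\item the disjoint union of the languages of DRWs with $m \cdot 2^{\bigO(\sqrt{s \log s})}$ states in total, and
\item the language of a limit-deterministic UBW $\U_{G}$ with $m \cdot 2^{\bigO(\sqrt{s \log s})}$ states.
\end{enumerate}
In particular, $\U_{G}$ is universal iff $G$ is acyclic.
All these automata can be computed from $s$ and the DFW in deterministic space $\bigO(\log m + \sqrt{s \log s})$.
\end{restatable}

\begin{remark}\label{rmk:finite}
Accepting the words that do not encode a computation is the classical route to hardness of universality~\cite{MS72}.
It fails for unambiguous automata on finite words.
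Such an automaton for $\setcond{yx}{x, y \in \{0,1\}^{s},\ x \neq y}$ factors the inequality matrix through its states.
This matrix has rank $2^{s}$, so $2^{s}$ states are needed.
Theorem~\ref{thm:construction} avoids the bound because different ones of $M_{w}$ are confirmed at different jumps.
A gap between finite and infinite words is also known for deterministic one-counter automata, whose equivalence becomes undecidable under \buchi acceptance~\cite{BGHH17}.
\end{remark}

\section{Lower Bounds for UBWs}\label{sec:lower-bounds}

By Theorem~\ref{thm:construction}, universality of an $n$-state UBW can express acyclicity of a graph whose vertices have about $\log^{2} n / \log\log n$ bits.
We apply this to several graphs.
The first is the configuration graph of a Turing machine, with a step counter and an edge from each accepting configuration back to the start.
Here $\ell$ denotes the input length of the machine.

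\begin{restatable}{theorem}{thmHardness}\label{thm:hardness}
Universality of limit-deterministic UBWs over $\{0,1\}$ is hard for $\NSPACE(\log^{2} \ell / \log\log \ell)$ under logspace many-one reductions.
\end{restatable}

Universality is the special case of containment, and of equivalence, in which the first automaton is the one-state UBW for $\infwords$.
We can now state the main result.

\begin{restatable}{theorem}{thmMain}\label{thm:main}
Consider universality, containment and equivalence of UBWs over $\{0,1\}$ with $n$ states.
Even for limit-deterministic UBWs, none of these problems can be decided
\begin{enumerate}
\item in nondeterministic space $o(\log^{2} n / \log\log n)$;
\item in polynomial time, unless $\FPT = \Wone$;
\item in time $n^{o(\log n / \log\log n)}$, unless ETH fails.
\end{enumerate}
\end{restatable}

Item~(1) follows from Theorem~\ref{thm:hardness} and the space hierarchy.
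For Items~(2) and~(3), a vertex of $G$ holds a candidate solution and the index of a constraint.
An edge keeps the candidate and advances the index cyclically, provided that the constraint holds.
Cycles then correspond to solutions.
For example, a 3-CNF formula with $\nu$ variables becomes a UBW with only $2^{\bigO(\sqrt{\nu \log \nu})}$ states.

If an unambiguous $n$-state automaton on finite words rejects some word, then it rejects one of length at most $n$.
This is the linear-algebraic fact behind Theorem~\ref{thm:ufa}.
Taking for $G$ a single cycle through all vertices shows that it has no polynomial analogue for UBWs.

\begin{restatable}{theorem}{thmPeriod}\label{thm:period}
There is $\varepsilon > 0$ such that, for all sufficiently large $n$, some nonuniversal limit-deterministic UBW over $\{0,1\}$ with at most $n$ states accepts every word $uv^{\omega}$ with $1 \leq |v| < n^{\varepsilon \log n / \log\log n}$.
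\end{restatable}

\begin{remark}\label{rmk:comparison}
Li \emph{et al.}~\cite{LTTVZ21} propose to combine their congruences with the pruning techniques of~\cite{ACC10}.
Theorem~\ref{thm:period} limits what pruning can achieve on UBWs.
A search that builds the period of a counterexample one letter at a time needs $n^{\Omega(\log n / \log\log n)}$ steps in the worst case, whichever congruence it uses and whichever classes it discards.
On the other hand, one can decide in polynomial time whether a UBW accepts a uniformly random word with probability one~\cite{BKK16}.
Every $\U_{G}$ has this property, since a random word almost surely has infinitely many jumps.
The hardness thus lies entirely in a set of words of measure zero.
\end{remark}

\section{Connection to FDFWs}\label{sec:fdfw}

We return to the test case from the introduction.
The \emph{disjoint cover problem} takes saturated FDFWs $\F_{1}, \dots, \F_{K}$ whose sets $\upword{\F_{i}}$ are pairwise disjoint.
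It asks whether every UP-word belongs to one of these sets.

\begin{restatable}{theorem}{thmFDFW}\label{thm:fdfw}
Consider the disjoint cover problem for FDFWs of total size $n$.
\begin{enumerate}
\item The lower bounds of Theorems~\ref{thm:hardness} and~\ref{thm:main} hold for it, under the same assumptions.
\item It is decidable in polynomial time if all $\F_{i}$ have the same leading DFW.
\item It is decidable in polynomial time if all $\F_{i}$ are fully saturated.
\end{enumerate}
\end{restatable}

For Item~(1), we equip each DRW of Theorem~\ref{thm:construction} with the quadratic family of right congruences for deterministic automata~\cite{ABF18,LTTVZ21}.
In Items~(2) and~(3), all FDFWs give correct answers on a common set of decompositions.
Their progress automata then form unambiguous automata on finite words, and Theorem~\ref{thm:ufa} applies.

\begin{remark}\label{rmk:fdfw}
Item~(3) uses the representation by words $u\$v$ of Calbrix \emph{et al.}~\cite{CNP93}, in the way that Bousquet and L\"oding~\cite{BL10} use it for strongly unambiguous automata.
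Li \emph{et al.}~\cite{LTTVZ21} show that capturing only normalized decompositions can be exponentially more succinct than this representation, even for deterministic automata.
For two FDFWs this does not make containment hard, since one can take the product of their leading DFWs~\cite{ABF18}.
Theorem~\ref{thm:fdfw} shows that, unless $\FPT = \Wone$, no polynomial-time procedure brings an arbitrary number of disjoint saturated FDFWs to a common leading DFW while preserving saturation and their languages.
\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that the polynomial containment test for unambiguous automata on finite words does not extend to \buchi automata, unless $\FPT = \Wone$.
Our bounds on space and on the length of counterexamples are unconditional.
All these results come from one partition of the words with infinitely many jumps.

Our time bound is quasi-polynomial.
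We do not prove NP-hardness, and we do not give a matching algorithm.
If the factor $\log s$ could be removed from the size and space bounds of Theorem~\ref{thm:construction}, then the factor $\log\log n$ would disappear from all our lower bounds.
We do not know whether this is possible.

\begin{thebibliography}{99}

\bibitem{ACC10}
Abdulla, P.A., Chen, Y., Clemente, L., Hol\'{\i}k, L., Hong, C., Mayr, R., Vojnar, T.:
Simulation subsumption in Ramsey-based B\"uchi automata universality and inclusion testing.
In: CAV (2010)

\bibitem{ABF18}
Angluin, D., Boker, U., Fisman, D.:
Families of DFAs as acceptors of $\omega$-regular languages.
Log. Methods Comput. Sci. \textbf{14}(1) (2018)

\bibitem{Arn83}
Arnold, A.:
Rational $\omega$-languages are non-ambiguous.
Theor. Comput. Sci. \textbf{26}, 221--223 (1983)

\bibitem{BKK16}
Baier, C., Kiefer, S., Klein, J., Kl\"uppelholz, S., M\"uller, D., Worrell, J.:
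Markov chains and unambiguous B\"uchi automata.
In: CAV. pp. 23--42 (2016)

\bibitem{BBG21}
Balodis, K., Ben-David, S., G\"o\"os, M., Jain, S., Kothari, R.:
Unambiguous DNFs and Alon--Saks--Seymour.
In: FOCS (2021)

\bibitem{BGHH17}
B\"ohm, S., G\"oller, S., Halfon, S., Hofman, P.:
On B\"uchi one-counter automata.
In: STACS (2017)

\bibitem{BLLS25}
Bohn, L., Li, Y., L\"oding, C., Schewe, S.:
Saturation problems for families of automata.
In: ICALP (2025), arXiv:2506.13197

\bibitem{BL10}
Bousquet, N., L\"oding, C.:
Equivalence and inclusion problem for strongly unambiguous B\"uchi automata.
In: LATA. pp. 118--129 (2010)

\bibitem{Buc62}
B\"uchi, J.R.:
On a decision method in restricted second order arithmetic.
In: Logic, Methodology and Philosophy of Science. pp. 1--11. Stanford University Press (1962)

\bibitem{CNP93}
Calbrix, H., Nivat, M., Podelski, A.:
Ultimately periodic words of rational $\omega$-languages.
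In: MFPS (1993)

\bibitem{Cho74}
Choueka, Y.:
Theories of automata on $\omega$-tapes: a simplified approach.
J. Comput. Syst. Sci. \textbf{8}(2), 117--141 (1974)

\bibitem{DF95}
Downey, R.G., Fellows, M.R.:
Fixed-parameter tractability and completeness II: on completeness for W[1].
Theor. Comput. Sci. \textbf{141}, 109--131 (1995)

\bibitem{Goo15}
G\"o\"os, M.:
Lower bounds for clique vs.\ independent set.
In: FOCS (2015)

\bibitem{GKY22}
G\"o\"os, M., Kiefer, S., Yuan, W.:
Lower bounds for unambiguous automata via communication complexity.
In: ICALP (2022)

\bibitem{GPW18}
G\"o\"os, M., Pitassi, T., Watson, T.:
Deterministic communication vs.\ partition number.
SIAM J. Comput. \textbf{47}(6) (2018)

\bibitem{Imm88}
Immerman, N.:
Nondeterministic space is closed under complementation.
SIAM J. Comput. \textbf{17}(5), 935--938 (1988)

\bibitem{IP01}
Impagliazzo, R., Paturi, R.:
On the complexity of $k$-SAT.
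J. Comput. Syst. Sci. \textbf{62}(2), 367--375 (2001)

\bibitem{IL12}
Isaak, D., L\"oding, C.:
Efficient inclusion testing for simple classes of unambiguous $\omega$-automata.
Inf. Process. Lett. \textbf{112}(14--15), 578--582 (2012)

\bibitem{KN97}
Kushilevitz, E., Nisan, N.:
Communication Complexity.
Cambridge University Press (1997)

\bibitem{LTTVZ21}
Li, Y., Tsay, Y., Turrini, A., Vardi, M.Y., Zhang, L.:
Congruence relations for B\"uchi automata.
In: FM (2021), arXiv:2104.03555

\bibitem{LP18}
L\"oding, C., Pirogov, A.:
On finitely ambiguous B\"uchi automata.
In: DLT (2018), arXiv:1809.09415

\bibitem{MS72}
Meyer, A.R., Stockmeyer, L.J.:
The equivalence problem for regular expressions with squaring requires exponential space.
In: SWAT. pp. 125--129 (1972)

\bibitem{SVW87}
Sistla, A.P., Vardi, M.Y., Wolper, P.:
The complementation problem for B\"uchi automata with applications to temporal logic.
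Theor. Comput. Sci. \textbf{49}, 217--237 (1987)

\bibitem{SH85}
Stearns, R.E., Hunt III, H.B.:
On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata.
SIAM J. Comput. \textbf{14}(3), 598--611 (1985)

\bibitem{Sze88}
Szelepcs\'enyi, R.:
The method of forced enumeration for nondeterministic automata.
Acta Informatica \textbf{26}(3), 279--284 (1988)

\bibitem{VW86}
Vardi, M.Y., Wolper, P.:
An automata-theoretic approach to automatic program verification.
In: LICS (1986)

\end{thebibliography}

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proofs in Section~\ref{sec:certificates}}

\lemMatrix*
\begin{proof}
Fix a column $j$.
Suppose that the $j$-th segments of $y_{k-1}$ and $x_{k}$ differ for only finitely many $k$.
Then each cell of column $j$ fails finitely often, so the column is zero.

Otherwise, as there are finitely many segments, one pair of different segments occurs for infinitely many $k$.
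All digits are less than $2^{b} \leq p$, so the two segments define different polynomials of degree at most $t-1$ over the field with $p$ elements.
The rows $1, \dots, t^{2}$ are distinct modulo $p$, because $p \geq t^{2}$.
Hence the two polynomials agree on at most $t-1$ rows, and $M_{w}$ has a $1$ in all other cells of column $j$.
In particular, the column is nonzero.

This proves admissibility.
It also shows that $M_{w} \neq 0$ iff, for some $j$, the $j$-th segments differ infinitely often.
Since there are finitely many columns, this holds iff $w$ has infinitely many jumps.
\qed
\end{proof}

\lemPartition*
\begin{proof}
Consider Item~(1).
There are $t^{2}$ choices for $r^{*}$.
The set $D$ has at most $t-1$ elements, taken from at most $t^{2}-t$ rows.
This gives at most $(t^{2}-t+1)^{t-1} \leq t^{2t-2}$ choices.
Since $|R| \leq 2t-2$, there are at most $4^{t}$ choices for $H$.
The product is at most $(2t)^{2t}$.
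Moreover,
\[
 |Z| \leq (t-1) + (t-1) + (2t-2) \leq 4t, \qquad
 1 \leq d \leq 1 + (t^{2}-t) + 2(2t-2) \leq 2t^{2}.
\]
Each $C_{c}$ is a singleton or a tail, so it has at most $t$ cells.

Item~(2) holds because every certificate requires a $1$ in $\head(r^{*})$.

For Item~(3), let $M$ be nonzero and admissible.
We first show that it satisfies some certificate.
Let $j$ be its last nonzero column.
This column owns $t$ rows and has at most $t-1$ zeros, so one of these rows has a $1$ in its head.
The tail of that row is zero by the choice of $j$.
Thus $M$ has a pivot.
Let $r^{*}$ be the least pivot, let $i = \own(r^{*})$, and put
\begin{equation}\label{eq:canonical}
 D = \setcond{r}{\own(r) < i,\ M(r,i) = 0}, \qquad
 H = \setcond{r \in R}{M(\head(r)) = 0},
\end{equation}
where $R$ is obtained from $r^{*}$ and $D$ as in Definition~\ref{def:triples}.
Column $i$ has a $1$ in $\head(r^{*})$, so $|D| \leq t-1$ by admissibility.
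Hence $(r^{*}, D, H)$ is a triple.
By~\eqref{eq:canonical} and because $r^{*}$ is a pivot, $M$ is zero on $Z$ and has a $1$ in the sets of Items~(1) and~(2) of Definition~\ref{def:triples}.
A row $r \in R \setminus H$ has a $1$ in its head.
It is not a pivot, since $r < r^{*}$, so it also has a $1$ in its tail.
Therefore $M$ satisfies $\gamma(r^{*}, D, H)$.

For uniqueness, let $(r^{*}, D, H)$ be any triple whose certificate is satisfied by $M$, and let $i = \own(r^{*})$.
Then $r^{*}$ is a pivot, because $\tail(r^{*}) \subseteq Z$ and $\{\head(r^{*})\}$ is one of the sets $C_{c}$.
Each row $r < r^{*}$ falls under one of three cases.
\begin{itemize}
\item If $r \notin R$, then $\own(r) < i$ and $r \notin D$. So $M(r,i) = 1$, and $(r,i) \in \tail(r)$.
\item If $r \in H$, then $M(\head(r)) = 0$.
\item If $r \in R \setminus H$, then $M$ has a $1$ in $\tail(r)$.
\end{itemize}
In no case is $r$ a pivot, so $r^{*}$ is the least pivot of $M$.
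For $\own(r) < i$, the certificate forces $M(r,i) = 0$ if $r \in D$ and $M(r,i) = 1$ otherwise.
For $r \in R$, it forces $M(\head(r)) = 0$ if $r \in H$ and $M(\head(r)) = 1$ otherwise.
Thus $D$ and $H$ are the sets in~\eqref{eq:canonical}, and the triple is determined by $M$.
\qed
\end{proof}

\subsection{Proofs in Section~\ref{sec:construction}}

\lemDRW*
\begin{proof}
Let $\gamma = (Z; C_{1}, \dots, C_{d})$, and let $c^{+}$ be the cyclic successor of $c \in [d]$.
A fingerprint $z(r,j)$ is a weighted sum of the bits of $z$ modulo $p$.
The bit of value $2^{g}$ in the digit $z_{j,e}$ has weight $2^{g} r^{e}$, and bits outside segment $j$ have weight $0$.
Hence a fingerprint can be accumulated in one register modulo $p$ while $z$ is read, given the current position.

While it reads the $k$-th block, $\D_{\gamma}$ stores
\begin{itemize}
\item the position in the block, and the state of $\G$ on the part read so far;
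\item an index $c \in [d]$;
\item the fingerprints of $y_{k-1}$ at the cells of $Z \cup C_{c}$;
\item the partial sums for the fingerprints of $x_{k}$ at the cells of $Z \cup C_{c}$;
\item the partial sums for the fingerprints of $y_{k}$ at the cells of $Z \cup C_{c} \cup C_{c^{+}}$; and
\item two flags, which say whether the state is bad and whether it is good.
\end{itemize}
Initially $c = 1$, both flags are off, and all registers are $0$, in agreement with $y_{0} = 0^{s}$.

On the last letter of block $k$, the automaton knows whether $(x_{k}, y_{k})$ is an edge and which cells of $Z \cup C_{c}$ fail at $k$.
The next state is bad iff the block is not an edge or a cell of $Z$ fails.
If a cell of $C_{c}$ fails, the new index is $c' = c^{+}$ and we say that the automaton \emph{advances}.
Otherwise $c' = c$.
The next state is good iff the automaton advances from $c = d$.
The automaton keeps the fingerprints of $y_{k}$ at $Z \cup C_{c'}$, which it has computed in either case.
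It resets the position, the state of $\G$ and the partial sums.
All other letters turn both flags off.

There are at most $5t + 5t + 6t = 16t$ registers.
By~\eqref{eq:parameters}, the number of states is at most
\[
  2s \cdot m \cdot 2t^{2} \cdot p^{16t} \cdot 4 \;\in\; m \cdot t^{\bigO(t)} .
\]

Bad states occur finitely often iff finitely many blocks are not edges and each cell of $Z$ fails finitely often.
The latter means that $M_{w}$ is zero on $Z$.
Good states occur infinitely often iff the automaton advances infinitely often.
If it does, then it advances infinitely often from each index $c$.
Some cell of the finite set $C_{c}$ then fails infinitely often, so $M_{w}$ has a $1$ in $C_{c}$.
If it does not, then it eventually stays at one index $c$, and no cell of $C_{c}$ fails afterwards.
So $M_{w}$ has no $1$ in $C_{c}$.
Hence $\D_{\gamma}$ has the stated language.
\qed
\end{proof}

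\lemUBW*
\begin{proof}
For a DRW $\D = (Q, q_{0}, \delta, B, F)$, define an NBW with states $(Q \times \{1\}) \cup ((Q \setminus B) \times \{2\})$ and accepting states $(F \setminus B) \times \{2\}$.
The state $(q_{0}, 1)$ is initial, and so is $(q_{0}, 2)$ if $q_{0} \notin B$.
For $q' = \delta(q,a)$, there are $a$-transitions
\begin{itemize}
\item from $(q,1)$ to $(q',1)$;
\item from $(q,1)$ to $(q',2)$, if $q \in B$ and $q' \notin B$; and
\item from $(q,2)$ to $(q',2)$, if $q, q' \notin B$.
\end{itemize}
The second copy is deterministic and cannot be left, so the NBW is limit-deterministic.

Every run projects onto the run of $\D$.
An accepting run enters the second copy at the start or immediately after a bad state, and it sees no bad state afterwards.
The moment of entry is therefore determined by the word, so there is at most one accepting run.
Such a run exists iff the run of $\D$ visits $B$ finitely often and $F$ infinitely often.

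Now take the disjoint union of these NBWs for all the given DRWs.
It is unambiguous, since their languages are pairwise disjoint.
The construction only copies states and transitions, so it needs logarithmic space.
\qed
\end{proof}

\thmConstruction*
\begin{proof}
Let $\D_{0}$ be the DRW that runs $\G$ on each block, enters a good state after each block that is not an edge, and has no bad states.
It has $\bigO(sm)$ states.
We take $\D_{0}$ together with one DRW $\D_{\gamma(r^{*}, D, H)}$ from Lemma~\ref{lem:drw} for each triple.

Let $w \in \infwords$.
If infinitely many blocks of $w$ are not edges, then $w \notin \walk(G)$, and $w$ is accepted by $\D_{0}$ and by no other DRW.
Otherwise $\D_{0}$ rejects $w$, and $\D_{\gamma}$ accepts $w$ iff $M_{w}$ satisfies $\gamma$.
By Lemmas~\ref{lem:matrix} and~\ref{lem:partition}, this happens for exactly one triple if $w$ has infinitely many jumps, and for none otherwise.
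Hence the languages of the DRWs are pairwise disjoint, and their union is $\infwords \setminus \walk(G)$.
By~\eqref{eq:parameters}, the total number of states is
\[
  \bigO(sm) + (2t)^{2t} \cdot m \cdot t^{\bigO(t)} \;\subseteq\; m \cdot 2^{\bigO(\sqrt{s \log s})} .
\]
This proves Item~(1), and Item~(2) follows by Lemma~\ref{lem:ubw}.

The numbers $t$, $b$ and $p$ have $\bigO(\log s)$ bits and are found by exhaustive search.
A triple takes $\bigO(t \log t)$ bits, and a state takes $\bigO(\log m + t \log t)$ bits.
From a triple and an index $c$, one can list $Z$, $C_{c}$ and $C_{c^{+}}$ in space $\bigO(t \log t)$.
Computing a successor state requires only these lists, one transition of $\G$, and arithmetic modulo $p$.
We can thus enumerate all triples and states and print their transitions in space $\bigO(\log m + t \log t)$.
Composing this with the logspace construction of Lemma~\ref{lem:ubw} preserves the bound.
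\qed
\end{proof}

\subsection{Proofs in Section~\ref{sec:lower-bounds}}

To avoid small arguments, we read $\log^{2} \ell / \log\log \ell$ as the function $S(\ell) = \lceil a^{2} / \lceil \log a \rceil \rceil$, where $a = \lceil \log (\ell+4) \rceil$.
It is computable in logarithmic space and satisfies $S(\ell) \geq \log \ell$, so it is space constructible.
Also, $S(\ell) \log S(\ell) \in \bigO(\log^{2} \ell)$, and $S(\ell^{c}) \in \bigO(S(\ell))$ for each constant $c$.

\thmHardness*
\begin{proof}
Let $L \in \NSPACE(S)$.
By Theorem~\ref{thm:space}, the complement of $L$ is accepted by a nondeterministic Turing machine $T$ in space $\bigO(S)$.
We may assume that $T$ has a read-only input tape and one binary work tape of $\sigma = c \cdot S(\ell)$ cells, initially zero, where $c$ is an integer constant.

Fix an input of length $\ell$.
A configuration consists of a \emph{header} of $h \in \bigO(\log \ell)$ bits, which holds the control state and the two head positions, followed by the $\sigma$ tape bits.
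Let $\kappa_{0}$ be the initial configuration and let $s = 2(h+\sigma)$.
We read an $s$-bit string as a configuration $\kappa$ followed by a counter $\tau < 2^{h+\sigma}$, written with the least significant bit first.
The graph $G$ has the edges
\begin{enumerate}
\item from $(\kappa, \tau)$ to $(\kappa', \tau+1)$, if $T$ can move from $\kappa$ to $\kappa'$ in one step and $\tau + 1 < 2^{h+\sigma}$; and
\item from $(\kappa, \tau)$ to $(\kappa_{0}, 0)$, if $\kappa$ is accepting.
\end{enumerate}
Strings with a malformed header are isolated vertices.

If $T$ accepts, then a shortest accepting computation has fewer than $2^{h+\sigma}$ steps, and it yields a cycle.
Conversely, edges of the first kind increase the counter, so every cycle contains an edge of the second kind.
The part of the cycle from $(\kappa_{0}, 0)$ to the next such edge is an accepting computation.
Hence $G$ is acyclic iff the input is in $L$.

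A DFW presents $G$ as follows.
While it reads the interleaved strings $x$ and $y$, it stores its position, the last bit of $x$, and both headers.
It also stores the tape bits of $x$ and $y$ at the work head position of $x$.
Constantly many further bits record whether the tapes agree elsewhere, whether the counter of $y$ is that of $x$ plus one without overflow, and whether the tape and counter of $y$ are zero.
For the fixed input of $T$, these data determine whether $(x,y)$ is an edge.
The DFW has $\ell^{\bigO(1)}$ states and is computable in logarithmic space.

Since $s \in \bigO(S(\ell))$, we have $\sqrt{s \log s} \in \bigO(\log \ell)$.
Theorem~\ref{thm:construction} therefore produces $\U_{G}$ in space $\bigO(\log \ell)$.
This UBW is universal iff the input is in $L$.
\qed
\end{proof}

\thmMain*
\begin{proof}
It suffices to consider universality.
We may always add isolated states to a UBW to increase its size.

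For Item~(1), suppose that universality is decidable in nondeterministic space $g(n)$ with $g \in o(S)$.
Then $\eta(\ell) = \sup_{n \geq \ell} g(n)/S(n)$ tends to $0$.
Let $L \in \NSPACE(S)$.
By Theorem~\ref{thm:hardness} and padding, an input of length $\ell$ is mapped in logarithmic space to a UBW with $n$ states, where $\ell \leq n \leq \ell^{\bigO(1)}$.
We have $g(n) \leq \eta(\ell) S(n) \in \bigO(\eta(\ell) S(\ell))$.
By recomputing the bits of the UBW when they are needed, we obtain $L \in \NSPACE(S')$ for $S'(\ell) = \log \ell + \eta(\ell) S(\ell)$.
The function $S'$ is in $o(S)$ and does not depend on $L$.
This contradicts Theorem~\ref{thm:space}.

For Item~(2), let $X$ be a simple undirected graph with $\nu$ vertices, and let $2 \leq k \leq \nu$.
Number the two-element subsets of $[k]$ from $0$ to $\mu - 1$, where $\mu = \binom{k}{2}$.
A vertex of $G$ encodes a tuple $(j, a_{1}, \dots, a_{k})$ of an index $j < \mu$ and $k$ vertices of $X$, so $s \in \bigO(k \log \nu)$.
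If the $j$-th subset is $\{\alpha, \beta\}$ and $a_{\alpha}$ is adjacent to $a_{\beta}$, then there is an edge to $((j+1) \bmod \mu, a_{1}, \dots, a_{k})$.
There are no other edges.
A cycle keeps $a_{1}, \dots, a_{k}$ fixed and passes through all indices.
Thus $G$ has a cycle iff $X$ has a $k$-clique.

A DFW presents $G$ by storing its position, the two indices, the vertices $a_{\alpha}$ and $a_{\beta}$, and $\bigO(\log \nu)$ further bits to check that both tuples are well formed and agree outside the index.
It has $\nu^{\bigO(1)}$ states, with an exponent independent of $k$.
By the inequality of arithmetic and geometric means, $(k \log \nu)^{2/3} \leq (k^{2} + 2 \log \nu)/3$.
Hence $\sqrt{s \log s} \in \bigO(s^{2/3}) \subseteq \bigO(k^{2} + \log \nu)$.
Theorem~\ref{thm:construction} then constructs $\U_{G}$ in time $2^{\bigO(k^{2})} \nu^{\bigO(1)}$.
A polynomial universality test would decide the existence of a $k$-clique in time $2^{\bigO(k^{2})} \nu^{\bigO(1)}$, which implies $\FPT = \Wone$.

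For Item~(3), take a 3-CNF formula with $\nu \geq 2$ variables and distinct clauses numbered from $0$ to $\mu - 1$, so $\mu \in \bigO(\nu^{3})$.
A vertex of $G$ encodes an index $j < \mu$ followed by an assignment $a \in \{0,1\}^{\nu}$, so $s \in \bigO(\nu)$.
The edges lead from $(j,a)$ to $((j+1) \bmod \mu, a)$ whenever $a$ satisfies clause $j$.
As before, $G$ has a cycle iff the formula is satisfiable.
A DFW with $\nu^{\bigO(1)}$ states presents $G$.
It stores its position, the two indices, the last bit read, whether the two assignments agree so far, and whether clause $j$ is already satisfied.

By Theorem~\ref{thm:construction} and padding, there is a constant $c$ such that we obtain, in time $2^{o(\nu)}$, a UBW with exactly $n = 2^{\lceil c \sqrt{\nu \log \nu}\, \rceil}$ states that is universal iff the formula is unsatisfiable.
Here $\log^{2} n \in \bigO(\nu \log \nu)$ and $\log\log n \in \Omega(\log \nu)$.
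Therefore
\[
  n^{o(\log n / \log\log n)} \;=\; 2^{o(\log^{2} n / \log\log n)} \;\subseteq\; 2^{o(\nu)} ,
\]
and a universality test with this running time would refute ETH.
\qed
\end{proof}

\thmPeriod*
\begin{proof}
Read $s$-bit strings as numbers, with the least significant bit first.
Let $G$ have an edge from each $x$ to $(x+1) \bmod 2^{s}$, and no other edges.
This graph is presented by a DFW that stores the carry and the last bit of $x$, so its size does not depend on $s$.
By Theorem~\ref{thm:construction}, $\U_{G}$ has at most $2^{c \sqrt{s \log s}}$ states for a constant $c \geq 1$.
It is not universal, since $G$ is a cycle.

Suppose that $\U_{G}$ rejects $uv^{\omega}$.
Then $uv^{\omega} \in \walk(G)$, so each of the $2^{s}$ edges of $G$ occurs infinitely often as a block.
Hence $v^{\omega}$ has at least $2^{s}$ different factors of length $2s$.
It has at most $|v|$ factors of any given length, so $|v| \geq 2^{s}$.

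For large $n$, put $s = \lfloor \log^{2} n / (2c^{2} \log\log n) \rfloor$.
Then $\log s \leq 2 \log\log n$, so $c \sqrt{s \log s} \leq \log n$ and $\U_{G}$ has at most $n$ states.
Moreover, $2^{s} \geq n^{\varepsilon \log n / \log\log n}$ for $\varepsilon = 1/(4c^{2})$.
\qed
\end{proof}

\subsection{Proofs in Section~\ref{sec:fdfw}}

\thmFDFW*
\begin{proof}
For Item~(1), let $\D = (Q, q_{0}, \delta, B, F)$ be a DRW.
We define an FDFW $\F$ whose leading DFW is the transition structure of $\D$.
The progress DFW $\N_{q}$ has states $Q \times \{0,1\}^{2}$ and initial state $(q,0,0)$.
It follows $\delta$ in the first component.
The two bits record whether a bad state and whether a good state has been entered.
Its only accepting state is $(q,0,1)$.

Let $(u,v)$ be normalized, and let $q$ be the state reached on $u$.
On $uv^{\omega}$, the DRW visits infinitely often exactly the states that it enters while reading $v$ from $q$.
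So $(u,v)$ is captured iff $uv^{\omega} \in \lang{\D}$.
Since every UP-word has a normalized decomposition, $\F$ is saturated and $\upword{\F} = \upword{\lang{\D}}$.
It has size $|Q| + 4|Q|^{2}$ and is computable in logarithmic space.

Apply this to the DRWs of Theorem~\ref{thm:construction}.
The resulting FDFWs are pairwise disjoint.
They cover all UP-words iff $\U_{G}$ accepts all UP-words, that is, iff $\U_{G}$ is universal.
Their total size is $m^{2} \cdot 2^{\bigO(\sqrt{s \log s})}$, and they are computable in space $\bigO(\log m + \sqrt{s \log s})$.
The proofs of Theorems~\ref{thm:hardness} and~\ref{thm:main} thus apply with these FDFWs in place of $\U_{G}$.

For Item~(2), let $\M$ be the common leading DFW and let $q = \M(u)$ be a reachable state.
Let $V_{q}$ be the set of nonempty words that lead from $q$ back to $q$.
Let $V_{q,i}$ be the set of words in $V_{q}$ accepted by the progress DFW of $\F_{i}$ at $q$.
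Product constructions give DFWs of polynomial size for all these sets.
By saturation, a word $v \in V_{q}$ lies in $V_{q,i}$ iff $uv^{\omega} \in \upword{\F_{i}}$.
So $V_{q,1}, \dots, V_{q,K}$ are pairwise disjoint, and the disjoint union of their DFWs is unambiguous.
Every UP-word has a normalized decomposition.
Hence the FDFWs cover all UP-words iff $\bigcup_{i} V_{q,i} = V_{q}$ for every reachable $q$.
By Theorem~\ref{thm:ufa}, this can be checked in polynomial time.

For Item~(3), let $\$$ be a new letter.
Connect each leading state $q$ of $\F_{i}$ by a $\$$-transition to the initial state of its progress DFW.
Keep only the accepting states of the progress DFWs, and intersect the result with $\finwords \$ \poswords$.
By full saturation, this gives a DFW of polynomial size for $\setcond{u\$v}{v \in \poswords,\ uv^{\omega} \in \upword{\F_{i}}}$.
These languages are pairwise disjoint, so the disjoint union of the DFWs is unambiguous.
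The FDFWs cover all UP-words iff this union recognizes $\finwords \$ \poswords$, and Theorem~\ref{thm:ufa} applies again.
\qed
\end{proof}

\end{document}
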